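\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Volume Proof of Consistency for Active Inverse Methods\\
in Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inverse methods let the leader of a Stackelberg game choose its actions
so as to learn the cost of a boundedly rational follower. The central theorem
of Chen, Lei, Mu, Hong and Qi on these methods is that the maximum likelihood
estimate is consistent. We prove it by bounding a single integral from above
and from below, with no law of large numbers and no covering of the parameter
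set. The proof applies to every rule for choosing actions, and it also gives an
exponential error bound and almost sure convergence. The identifiability and
boundedness hypotheses are read uniformly in the leader's action. Two examples
show that the theorem is false if either one is read only action by action.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Inverse game theory recovers the costs of players from the way they play. Chen
et al.~\cite{chen} studied an active version, in which the leader of a repeated
Stackelberg game computes a maximum likelihood estimate (MLE) of the follower's
parameter and uses it to select the next action. Their main theorem is that the
estimate is consistent. It is stated once for each of their two algorithms
\cite[Theorems 1 and 4]{chen}, and their other theorems are derived from it.

The usual route to consistency goes back to Wald~\cite{wald}. One covers the
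parameter set by finitely many small balls and applies a law of large numbers
on each. Adaptively chosen actions call for a martingale version of that law.
For example, Mandl~\cite{mandl} treated controlled Markov chains in this
spirit, and Zhang, Janson and Murphy~\cite{zjm} treated bandit data by
bracketing. Li and Zhao~\cite{lizhao} analysed greedy Fisher information rules
with a uniform law of large numbers among their conditions. A second route
replaces the law of large numbers by a bound on the square root of the
likelihood ratio, and controls the supremum over the parameter by a net or by
chaining \cite{ih,wongshen}.

Both routes need a separate argument to pass from a fixed parameter to the
random estimate. The proof in \cite[Section 5]{chen} omits this passage: it
evaluates a pointwise limit at the estimate. It also applies a law for
independent variables to adaptively generated data.

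In this paper, we replace that passage by a comparison of volumes. Away from
the true parameter, the integral of the square-root likelihood ratio is
exponentially small. The peak of the likelihood has at least inverse polynomial
volume, so it cannot lie there. Both devices are known. The first is used by
Walker and Hjort~\cite{walkerhjort} for Bayesian consistency. The second is the
shrunken-copy argument of Blum and Kalai~\cite{blumkalai}. The closest work is
that of Lee, Yun and Jun~\cite{lyj}, who shrink the parameter set towards the
MLE under adaptive sampling. They integrate the likelihood ratio itself and
obtain a confidence sequence, that is, a bound on the height of the peak.
Integrating the square root bounds its location. Our contributions are the
following.
\begin{enumerate}
\item We combine these devices into one short proof of both consistency
theorems of \cite{chen}. Its tools are conditioning, Tonelli's theorem and
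H\"older's inequality.
\item We use only one of the four boundedness conditions of \cite{chen}, and we
strengthen the conclusion to an exponential bound that holds for every rule of
the leader.
\item We show that two hypotheses of \cite{chen} have to be understood
uniformly in the leader's action.
\end{enumerate}

Section~\ref{sec:formulation} describes the game and the hypotheses.
Section~\ref{sec:result} states the theorem, and Section~\ref{sec:proof}
contains its entire proof. Section~\ref{sec:examples} gives the two examples,
and Section~\ref{sec:conclusion} concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1_A$ is the
indicator of an event $A$. We write $u$ and $y$ for the actions called
$\mathbf u^L$ and $\mathbf u^F$ in \cite{chen}. All functions, including the
selected optimizers, are taken to be measurable.

\section{Problem formulation}
\label{sec:formulation}

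This section recalls the model, the algorithms and the hypotheses of
\cite{chen}.

\subsection{Repeated play against a boundedly rational follower}

The follower's cost $J^F$ depends on a parameter in $\Theta\subset\R^m$, whose
true value is $\theta_0$. Its quantal response $y\in Y\subseteq\R^h$ to an
action $u\in U\subseteq\R^n$ of the leader has the positive density
\[
p(y\mid u,\theta)=\frac{\exp\{-\lambda J^F(y,u;\theta)\}}{Z(u,\theta)},
\]
where $Z$ is the normalizing constant. As in \cite{chen}, the function
$\Phi(y;u,\theta)\triangleq\log p(y\mid u,\theta)$ is differentiable in
$\theta$, with gradient $\dot\Phi$. We write $\E_u$ for expectation over
$y\sim p(\cdot\mid u,\theta_0)$.

In round $t$ the leader plays $u_t$. Given $u_t$ and all earlier rounds, the
response $y_t$ has density $p(\cdot\mid u_t,\theta_0)$. After $T$ rounds, the
estimate $\hat\theta(T)$ is a maximizer over $\Theta$ of
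$\sum_{t=1}^T\Phi(y_t;u_t,\theta)$.

Let $\mathcal H(u\mid\theta)$ be the trace, the $m$-th root of the determinant,
or the least eigenvalue of the Fisher information of $p(\cdot\mid u,\theta)$.
Let $\mathcal J(u\mid\theta)$ be the mean of the leader's cost $J^L$ under this
density. The algorithms of \cite{chen} are as follows.
\begin{itemize}
\item \emph{Algorithm 1 (active learning):} $u_t$ maximizes
$\mathcal H(u\mid\hat\theta(t-1))$.
\item \emph{Algorithm 2 (active inverse game):} $u_t$ minimizes
$\mathcal J(u\mid\hat\theta(t-1))-\rho_t\mathcal H(u\mid\hat\theta(t-1))$,
where $\rho_t\to0$.
\end{itemize}

\subsection{Hypotheses of the consistency problem}

The theorem of \cite{chen} is stated under Assumptions 1, 5 and 6 of that
paper. We take them in this order.

\begin{assum}\label{as:set}
$\Theta$ is a compact convex set that contains $\theta_0$ in its interior.
\end{assum}

\begin{assum}[Identifiability]\label{as:id}
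Let $\KL(u,\theta)\triangleq\E_u[\Phi(y;u,\theta_0)-\Phi(y;u,\theta)]$. For
each $\theta\ne\theta_0$ in $\Theta$, we have
$k(\theta)\triangleq\inf_{u\in U}\KL(u,\theta)>0$.
\end{assum}

Assumption 5 of \cite{chen} says that $p=p(\cdot\mid u,\theta)$ differs from
$p_0=p(\cdot\mid u,\theta_0)$ for every $u$. This is equivalent to
$\KL(u,\theta)>0$, because $\KL(u,\theta)$ is the integral of
$p_0\log(p_0/p)-p_0+p$, a nonnegative function that vanishes only where
$p=p_0$. The proof of \cite[Lemma 3]{chen} then takes a minimum over $u$.
Whenever $\min_u\KL(u,\theta)$ exists, the two assumptions are the same. In
particular, they are the same if $U$ is compact and $p$ is continuous in $u$,
since $\KL(\cdot,\theta)$ is then lower semicontinuous by Fatou's lemma.

\begin{assum}[Boundedness]\label{as:bd}
Let $G(y,u)\triangleq\sup_{\theta\in\Theta}\|\dot\Phi(y;u,\theta)\|$. There is
$M\in(0,\infty)$ such that $\E_u[G(y,u)^2]\le M^2$ for all $u\in U$.
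\end{assum}

This is item (4) of Assumption 6 in \cite{chen}, taken at the true parameter
only. That item is worded as finiteness for a given $u$. We read it as a bound
independent of $u$, which is how \cite[Lemma 4]{chen} uses item (1) of the same
assumption. Items (1)--(3) are not needed here.

Neither uniform reading can be dropped. Section~\ref{sec:examples} shows that
the statement in \cite{chen} is false without the first, even if the second is
granted, and conversely.

\section{Consistency of Algorithms 1 and 2}
\label{sec:result}

Let $D$ be the diameter of $\Theta$. The next theorem covers both algorithms,
with any of the three criteria, any weights $\rho_t$ and any way of breaking
ties.

\begin{thm}[Consistency]\label{thm:main}
Let Assumptions \ref{as:set}--\ref{as:bd} hold, and let $\epsilon>0$. There is
$r\in(0,1)$ such that, however the leader chooses its actions,
\begin{equation}\label{eq:main}
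\Pp\bigl\{\|\hat\theta(T)-\theta_0\|\ge2\epsilon\bigr\}
\le\bigl[\,2r^T(D/\epsilon+DMT)^m\,\bigr]^{1/(m+1)}
\qquad\text{for all }T\ge1.
\end{equation}
In particular, $\hat\theta(T)\to\theta_0$ in probability and almost surely.
\end{thm}

\noindent\textbf{Proof Outline.} Let $I$ be the integral of the square-root
likelihood ratio over the parameters at distance at least $\epsilon$ from
$\theta_0$.

\emph{Step 1:} The mean of $I$ is at most $r^T$.

\emph{Step 2:} If $\hat\theta(T)$ is far from $\theta_0$, then a shrunken copy
of $\Theta$ around $\hat\theta(T)$ contributes at least about $T^{-m}$ to $I$.

\section{Proof of consistency}
\label{sec:proof}

Since $\Theta$ is convex, the mean value theorem gives
\begin{equation}\label{eq:lip}
|\Phi(y;u,\theta)-\Phi(y;u,\theta')|\le G(y,u)\,\|\theta-\theta'\|
\qquad(\theta,\theta'\in\Theta).
\end{equation}
Put $K\triangleq\{\theta\in\Theta:\|\theta-\theta_0\|\ge\epsilon\}$. We may
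assume that $K$ is nonempty, so that $\epsilon\le D$. The constant $r$ comes
from a single round of the game.

\begin{lem}\label{lem:one}
There is $r\in(0,1)$ such that
$\E_u\sqrt{p(y\mid u,\theta)/p(y\mid u,\theta_0)}\le r$ for all $u\in U$ and
$\theta\in K$.
\end{lem}

\begin{proof}
By \eqref{eq:lip}, each $\KL(u,\cdot)$ is $M$-Lipschitz, and hence so is $k$.
Thus $k$ has a minimum $\kappa>0$ on the compact set $K$. Fix $u\in U$ and
$\theta\in K$, and let $X=\frac12[\Phi(y;u,\theta_0)-\Phi(y;u,\theta)]$. We
must bound $a=\E_ue^{-X}$. We have $|X|\le DG/2$, and $\E_u(1-e^{-X})^2=2-2a$
because $\E_ue^{-2X}=1$. Every real $x$ satisfies $x\le(1+|x|)\,|1-e^{-x}|$;
for $x\ge0$ this is $1+x\le e^x$. So, by Cauchy--Schwarz,
\[
\kappa/2\le\E_uX\le(1+DM/2)\sqrt{2-2a},
\]
and we can take $r=1-\frac12\kappa^2/(2+DM)^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\mu$ be the uniform probability measure on $\Theta$. Write
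$\hat\theta=\hat\theta(T)$ and $A=\{\|\hat\theta-\theta_0\|\ge2\epsilon\}$, and
define
\[
R(\theta)\triangleq\prod_{t=1}^T
\sqrt{\frac{p(y_t\mid u_t,\theta)}{p(y_t\mid u_t,\theta_0)}},\qquad
I\triangleq\int_KR\,d\mu,\qquad
W\triangleq\frac D\epsilon+D\sum_{t=1}^TG(y_t,u_t).
\]

\emph{Step 1.} Given $u_t$ and the earlier rounds, $G(y_t,u_t)$ has mean at
most $M$. For $\theta\in K$, the $t$-th factor of $R(\theta)$ has conditional
mean at most $r$, by Lemma~\ref{lem:one}. Successive conditioning and Tonelli's
theorem give
\begin{equation}\label{eq:means}
\E I\le r^T,\qquad \E W\le D/\epsilon+DMT.
\end{equation}

\emph{Step 2.} Shrink $\Theta$ towards $\hat\theta$ by the factor $W$, which is
at least $1$ and almost surely finite:
\[
C\triangleq\hat\theta+(\Theta-\hat\theta)/W.
\]
Then $C\subseteq\Theta$ by convexity, and $\mu(C)=W^{-m}$. Each $\theta\in C$
is within $D/W\le\epsilon$ of $\hat\theta$, so $C\subseteq K$ on the event $A$.
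Since $R(\hat\theta)\ge R(\theta_0)=1$, inequality \eqref{eq:lip} gives
\[
\log R(\theta)\ge-\frac{D}{2W}\sum_{t=1}^TG(y_t,u_t)\ge-\frac12
\qquad(\theta\in C).
\]
Hence $I\ge e^{-1/2}W^{-m}$ on $A$, and so $\mathbf 1_A\le2IW^m$. By H\"older's
inequality,
\[
\Pp(A)\le\E\bigl[(2I)^{\frac1{m+1}}W^{\frac m{m+1}}\bigr]
\le\bigl[\,2\,\E I\,(\E W)^m\bigr]^{\frac1{m+1}}.
\]
With \eqref{eq:means}, this proves \eqref{eq:main} and convergence in
probability. The bound is summable in $T$, so the Borel--Cantelli lemma gives
almost sure convergence. \qed

\begin{rem}
The set $C$ may depend on the data in any way, because the inequality
$\mathbf 1_A\le2IW^m$ holds path by path. This is why no net, union bound or
limit theorem appears. Lemma~\ref{lem:one} is an elementary instance of the
known comparisons between Kullback--Leibler divergence and Hellinger distance;
see \cite{wongshen,kaji} for sharper ones under other moment conditions.
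\end{rem}

\section{Examples}
\label{sec:examples}

The examples below justify our reading of the hypotheses and play no part in
the proof above. Each satisfies Assumptions 1, 5 and 6 of \cite{chen} read
action by action, and in each the MLE is inconsistent. We take $\lambda=1$ and
$J^F=-\log p$.

\subsection{Identifiability that is not uniform}

\textbf{Settings:} Let $\Theta=[-1,2\pi+1]$. The actions are the pairs
$u=(v,w)$ with $v\in(-\pi,\pi]$, where $w=v^2/10$ if $v\ne0$ and $w=1/2$ if
$v=0$. Thus $0<w<1$. The response is normal in $\R^3$, with identity covariance
and mean
\[
f(u,\theta)=\bigl(\cos\theta,\ \sin\theta,\ (1-w)\sin(\theta-v)+w\theta\bigr).
\]
Since $w>0$, each $f(u,\cdot)$ is injective, so Assumption 5 of \cite{chen}
holds for every $\theta_0$. The function $f$ and its first two derivatives in
$\theta$ are bounded, so all of Assumption 6 holds uniformly in $u$. The Fisher
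information is $1+[(1-w)\cos(\theta-v)+w]^2$, and its unique maximizer is the
action with $v\equiv\theta\pmod{2\pi}$. With $J^L=0$ and $\rho_t>0$, the two
algorithms coincide.

\medskip\noindent
\textbf{Results:} Consistency fails for $\theta_0=0$ or for $\theta_0=2\pi$.
Let $\Pp^0$ and $\Pp^{2\pi}$ be the two laws of the play, and work under
$\Pp^0$. With $d(\theta)=\min\{|\theta|,|\theta-2\pi|\}$, we have
$|v_{t+1}|=d(\hat\theta(t))$ and
\[
\E_u\sqrt{p(y\mid u,\theta)/p(y\mid u,0)}
=e^{-\|f(u,\theta)-f(u,0)\|^2/8}
\le e^{-\sin^2(d(\theta)/2)/2}\le e^{-d(\theta)^2/20}.
\]
Since $d$ is $1$-Lipschitz, Steps 1 and 2 apply unchanged with $d(\theta)$ in
place of $\|\theta-\theta_0\|$ and with $r=e^{-\epsilon^2/20}$. Taking
$\epsilon=t^{-1/3}$ at time $t$ shows that $\Pp^0\{|v_{t+1}|\ge2t^{-1/3}\}$ is
summable. Hence $\sum_tv_t^4<\infty$ almost surely.

Given the past, the derivative of the log-likelihood at $0$, or at $2\pi$, is a
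nondegenerate normal variable. So almost surely neither interior point is ever
the maximizer, and $v_t\ne0$ for all $t\ge2$. Therefore $\sum_tw_t^2<\infty$.

The likelihood ratio $\Lambda_T$ of $2\pi$ against $0$ satisfies
\[
\log\Lambda_T=\sum_{t=1}^T\bigl(2\pi w_t\xi_t-2\pi^2w_t^2\bigr),
\]
where each $\xi_t$ is standard normal and independent of the past. A
square-integrable martingale converges almost surely on the event that the
conditional variances of its increments have a finite sum
\cite[Section 12.13]{williams}. Thus $\Lambda_T\to\Lambda>0$ almost surely.

Let $B_T=\{\hat\theta(T)<\pi\}$. If the MLE is consistent at $0$, then
$\Pp^0(B_T)\to1$, and bounded convergence gives
\[
\liminf_T\Pp^{2\pi}(B_T)=\liminf_T\E^0[\Lambda_T\mathbf 1_{B_T}]
\ge\E^0\min\{\Lambda,1\}>0.
\]
So it is not consistent at $2\pi$.

\subsection{A moment bound that is not uniform}

\textbf{Settings:} Let $\Theta=[-1,1]^2$, $\theta_0=0$, $U=[0,1]$ and
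$b\in\{0,1\}$. The response $y=(x,z)\in\R^2\times\R$ has independent parts. The
part $x$ is normal, with identity covariance and mean
$(\theta_1,\theta_2\sqrt{(1+bu^2)/2})$. For $u=0$, the part $z$ has the
standard Cauchy density $q_0$. For $u>0$, it has the density
\[
q(z)=(1-\beta)q_0(z)
+\frac\beta\sigma\,\varphi\Bigl(\frac{z-1/u-\theta_1}{\sigma}\Bigr),
\qquad \beta=\tfrac12u^{16}\chi(\theta_1),\qquad \sigma=e^{-1/u^8}.
\]
Here $\varphi$ is a smooth density supported in $[-1,1]$ with $\varphi(0)=1$.
The function $\chi:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,1/4]$ and
equals $1$ on $[1/2,\infty)$.

For fixed $z$ the last term of $q$ vanishes when $u$ is small, so $p$ is smooth
in $(u,\theta)$. The normal part gives $k(\theta)\ge\|\theta\|^2/4$, so
Assumption~\ref{as:id} holds. We check Assumption 6 of \cite{chen}.
\begin{itemize}
\item Item (1) bounds the variance of $J^F$. The interval
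$|z-1/u-\theta_1|\le\sigma$ has probability $O(u^{16})$, and
$|\log q|=O(u^{-8})$ on it. Elsewhere $q_0/2\le q\le q_0$. So this item holds
uniformly.
\item Item (3) bounds the Hessian of $\Phi$ near $\theta_0$. It holds
uniformly, since $q=q_0$ for $\|\theta\|\le1/4$.
\item Items (2) and (4) ask for finite moments of $\dot\Phi$ and of its
envelope. They hold for each fixed $u$, since $\nabla_\theta\log q$ is then
bounded.
\end{itemize}

The least eigenvalue of the Fisher information is $\mathcal H=(1+bu^2)/2$. For
$b=0$ all actions tie, and Algorithm 1 may play $u_t=t^{-1/4}$. For $b=1$,
$J^L=u^4/4$ and $\rho_t=t^{-1/2}$, Algorithm 2 must play this sequence.

\medskip\noindent
\textbf{Results:} The events $\{z_t-1/u_t\in[1/2,1]\}$ with $T/2\le t\le T$ are
independent, and each has probability of order $T^{-1/2}$. With probability
tending to one, one of them occurs, say in round $t$. At
$\theta=(z_t-1/u_t,0)$, the observation $z_t$ contributes at least
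$\log(\beta/\sigma)\ge T^2/4-O(\log T)$ to the log-likelihood ratio against
$\theta_0$. Every other $z_s$ contributes at least $-\log2$. The normal parts
contribute $O_P(T)$ uniformly on $\Theta$, and they are the only contribution
when $\|\theta\|\le1/4$. Hence $\Pp\{\|\hat\theta(T)\|>1/4\}\to1$.

\section{Conclusion}
\label{sec:conclusion}

We have derived the consistency of both active inverse methods of \cite{chen}
from a one-round inequality and a comparison of volumes. The argument does not
depend on the leader's rule, and it gives an exponential error bound from a
second moment of the score. The examples show that the theorem fails when its
hypotheses are imposed only action by action. We have not revisited the results
of \cite{chen} on asymptotic normality and on convergence of the actions, which
take consistency as an input.

\end{document}
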